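\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Jn}{J_{\mathrm{noise}}}
\newcommand{\JU}{J_{\mathrm{UB}}}
\newcommand{\JD}{J_{\mathrm{dep}}}
\newcommand{\Rave}{R_{\mathrm{ave}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{On the worst-case cost of dependent updates\\ in noisy randomized consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
For noisy consensus with symmetric i.i.d.\ update matrices, Vizuete, Frasca and Panteley bounded the mean square error through the spectrum of the second moment of the updates. We determine how far this bound extends. Our updates are doubly stochastic and independent of the noise. They may be asymmetric and depend on their own past, provided that their conditional second moment is dominated by a fixed matrix. The bound then holds with the spectral gaps replaced by their running averages, which costs a factor smaller than 2. If the singular values of the updates are at least $\rho\in[0,1)$, the cost is at most $2/(1+\rho^2)$. Over networks of all sizes, this constant is optimal for every $\rho$. It is approached by independent asymmetric updates, by symmetric updates with one step of memory, and by discretized Laplacians of induced subgraphs. We deduce an effective resistance bound for open systems whose conditional activation probabilities are bounded from below. If the updates may also depend on the state, the worst factor is instead of the order of the number of agents.
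\end{abstract}

\section{Introduction}

Additive noise keeps an averaging algorithm at some distance from consensus. For a fixed update matrix, this distance has been related to eigenvalues \cite{xiao,bamieh}, effective resistances \cite{lovisari}, and hitting times \cite{jadbabaie}. For random updates, convergence without noise is well understood, both in the independent case \cite{fagnani} and under dependence \cite{tahbaz,touri}. Fewer estimates are available in the presence of noise. Vizuete, Frasca and Panteley \cite{vfp} treated symmetric, independent and identically distributed (i.i.d.) matrices $P(t)$. Using a majorization inequality of Del Favero and Zampieri \cite{delfavero}, they bounded the steady-state error $\Jn$ by a quantity $\JU$ that only involves the eigenvalues of $\E[P^2(t)]$. They left dependent updates, which arise when agents join and leave a network, as future work. For Markov switching, Cen, Srivastava and Leonard \cite{cen} give exact expressions, which require solving a linear system with $N^2$ unknowns per state of the chain, where $N$ is the number of agents. Related estimates for averaging with load arrivals appear in \cite{berenbrink,kraizberg}.

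In this paper, we find what the bound $\JU$ loses when symmetry and independence are removed. We consider doubly stochastic matrices that are independent of the noise and whose second moment, conditioned on the past, is dominated by a fixed matrix $M$. Our first result replaces the spectral gaps of $M$ in $\JU$ by their running averages. By a classical inequality of Knopp \cite{knopp}, the new bound is smaller than $2\JU$. Our second result is the bound $2\JU/(1+\rho^2)$ for updates whose singular values are at least $\rho$.

Next, we construct examples on large networks for which these bounds are asymptotically attained. In particular, the upper bound of \cite{vfp} fails by a factor arbitrarily close to 2 if either symmetry or independence is dropped, and dropping both is no worse. One of the examples is obtained from an i.i.d.\ algorithm by letting pairs of agents average at times when the network would have been idle. This additional communication nearly doubles the error. We also show that independence from the noise is essential: without it, the worst factor is of order $N$. To our knowledge, these bounds and examples are new.

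Section II contains the bounds and the examples that prove their tightness. Section III applies them to the Randomly Induced Discretized Laplacians (RIDL) of \cite{vfp} with dependent activations. Section IV evaluates the resulting bound on standard graphs, and Section V lists open questions.

\section{Noise in consensus with dependent updates}

We consider $N\ge2$ agents with dynamics
\begin{equation}\label{eq:dyn}
x(t+1)=P(t)x(t)+n(t),\qquad x(0)=0.
\end{equation}
Let $H=N^{-1}\one\one^T$ and $\Omega=I-H$. We write $\preceq$ for the positive semidefinite order and $\Vert\cdot\Vert_F$ for the Frobenius norm. The noise index is
$$
\Jn:=\limsup_{T\to\infty}\frac{1}{NT}\sum_{t=0}^{T-1}\E\left[\Vert\Omega x(t)\Vert^2\right].
$$
The past is described by a filtration $(\F_t)$ such that $P(0),\ldots,P(t-1)$ are $\F_t$-measurable.

\begin{assumption}\label{as:P}
The matrices $P(t)$ are doubly stochastic. There is a deterministic symmetric matrix $M$, with $M\one=\one$, such that
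\begin{equation}\label{eq:M}
\E[P^T(t)P(t)\mid\F_t]\preceq M\quad\text{for all }t.
\end{equation}
The eigenvalues $\gamma_1\le\dots\le\gamma_{N-1}$ of $I-M$ on $\one^\perp$, which we call the \emph{gaps}, are positive.
\end{assumption}

\begin{assumption}\label{as:n}
The variables $n_i(t)$ are uncorrelated, with mean zero and variance $\sigma^2$. The sequences $(n(t))$ and $(P(t))$ are independent of each other.
\end{assumption}

The conditioning in \eqref{eq:M} cannot be omitted. If a random edge of a connected graph with $N\ge3$ is drawn once and averaged forever, then $\E[P^2(t)]$ has positive gaps but $\Jn=\infty$.

When $(P(t))$ is stationary, expanding \eqref{eq:dyn} gives $\E[\Vert\Omega x(t)\Vert^2]=\sigma^2\sum_{s<t}\E[\Vert Q(s)-H\Vert_F^2]$, where $Q(s)=P(s-1)\cdots P(0)$ and $Q(0)=I$. The index is then an ordinary limit, as in \cite{vfp}, and
\begin{equation}\label{eq:series}
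\Jn=\frac{\sigma^2}{N}\sum_{t=0}^\infty\E\left[\Vert Q(t)-H\Vert_F^2\right].
\end{equation}
Our point of comparison is the following result.

\begin{lemma}[Upper bound in Theorem 2 of \cite{vfp}]\label{lem:vfp}
Suppose that the $P(t)$ are i.i.d.\ symmetric stochastic matrices with positive diagonal, that the graph of $\E[P(t)]$ is connected, and that Assumption~\ref{as:n} holds. Then, with $M=\E[P^2(t)]$,
\begin{equation}\label{eq:JU}
\Jn\le\JU:=\frac{\sigma^2}{N}\sum_{j=1}^{N-1}\frac{1}{\gamma_j}.
\end{equation}
\end{lemma}

We use the notation $\JU$ for every $M$ as in Assumption~\ref{as:P}.

\subsection{Upper bounds}

Both $P(t)$ and $P^T(t)$ preserve $\one^\perp$ and have spectral norm at most one. In this subsection, all matrices are restricted to $\one^\perp$. Define
$$
\Sigma(0)=0,\qquad\Sigma(t+1)=P(t)\Sigma(t)P^T(t)+I.
$$
The matrix $\Sigma(t)$ is $\F_t$-measurable and $0\preceq\Sigma(t)\preceq tI$. By Assumption~\ref{as:n}, $\sigma^2\Sigma(t)$ is the covariance of $\Omega x(t)$ given the updates. Hence
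\begin{equation}\label{eq:trace}
\E\left[\Vert\Omega x(t)\Vert^2\right]=\sigma^2a_t,\qquad a_t:=\E[\tr\,\Sigma(t)].
\end{equation}

\begin{theorem}[Bound by averaged gaps]\label{thm:avg}
Under Assumptions~\ref{as:P} and~\ref{as:n},
\begin{equation}\label{eq:JD}
\Jn\le\JD:=\frac{\sigma^2}{N}\sum_{j=1}^{N-1}\frac{j}{\gamma_1+\dots+\gamma_j}.
\end{equation}
\end{theorem}

\begin{proof}
As in \cite{delfavero}, we work with partial sums of eigenvalues. We use Ky Fan's principle \cite{bhatia}: over orthogonal projectors $\Pi$ of rank $j$, the maximum (minimum) of $\tr(\Pi X)$ is the sum of the $j$ largest (smallest) eigenvalues of the symmetric matrix $X$.

Let $w_j=j/(\gamma_1+\dots+\gamma_j)$, which is nonincreasing in $j$. For $X\succeq0$ with eigenvalues $\mu_1(X)\ge\dots\ge\mu_{N-1}(X)$, set
$$
\Phi(X)=\sum_{j=1}^{N-1}w_j\mu_j(X).
$$
This is a nonnegative combination of the sums $\mu_1+\dots+\mu_j$. Therefore $\Phi$ is subadditive and positively homogeneous.

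Fix $t$ and write $P=P(t)$, $\Sigma=\Sigma(t)$. We decompose $\Sigma=\sum_jc_j\Pi_j$, where $c_j=\mu_j(\Sigma)-\mu_{j+1}(\Sigma)\ge0$, $\mu_N=0$, and $\Pi_j$ projects onto the first $j$ eigenvectors. The terms $c_j\Pi_j$ are $\F_t$-measurable, and
\begin{equation}\label{eq:layers}
\sum_jc_j\Phi(\Pi_j)=\Phi(\Sigma),\qquad\sum_jjc_j=\tr\,\Sigma.
\end{equation}
The matrix $P\Pi_jP^T$ has rank at most $j$, and its eigenvalues lie in $[0,1]$. Thus
\begin{align*}
\Phi(\Pi_j)-\Phi(P\Pi_jP^T)&=\sum_{i\le j}w_i\left(1-\mu_i(P\Pi_jP^T)\right)\\
&\ge w_j\,\tr\left(\Pi_j(I-P^TP)\right).
\end{align*}
By \eqref{eq:M} and Ky Fan's principle, the conditional expectation of the last expression is at least $w_j(\gamma_1+\dots+\gamma_j)=j$. Subadditivity and \eqref{eq:layers} now give
$$
\E[\Phi(P\Sigma P^T)\mid\F_t]\le\Phi(\Sigma)-\tr\,\Sigma.
$$
Since $\Phi(X+I)=\Phi(X)+\sum_jw_j$, we obtain
$$
\E[\Phi(\Sigma(t+1))]\le\E[\Phi(\Sigma(t))]-a_t+\sum_jw_j.
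$$
Summing over $t<T$ yields $\sum_{t<T}a_t\le T\sum_jw_j$, and \eqref{eq:JD} follows from \eqref{eq:trace}.
\end{proof}

Knopp's inequality \cite{knopp}, which is Hardy's inequality with exponent $-1$, states that $\sum_jj/(\gamma_1+\dots+\gamma_j)<2\sum_j1/\gamma_j$ for any finite list of positive numbers. Consequently,
\begin{equation}\label{eq:knopp}
\JU\le\JD<2\JU.
\end{equation}
The constant 2 improves when a single update cannot erase a mode. To see this, we use the fourth moment of the updates.

\begin{lemma}[Fourth moment bound]\label{lem:four}
Let the $P(t)$ be doubly stochastic and let Assumption~\ref{as:n} hold. Suppose that, for all $t$,
$$
Z(t):=\E\left[I-(P^T(t)P(t))^2\mid\F_t\right]
$$
is positive definite on $\one^\perp$ and $\E[\tr\,Z^{-1}(t)]\le z$. Then $\Jn\le2\sigma^2z/N$.
\end{lemma}

\begin{proof}
We omit the argument $t$ and set $B=P^TP$. Since $\tr(X^2)\le\Vert X\Vert_F^2$ for any real square matrix,
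$$
\Vert\Sigma(t+1)-I\Vert_F^2=\tr(B\Sigma B\Sigma)\le\tr(B^2\Sigma^2).
$$
Hence $b_t:=\E[\Vert\Sigma(t)-I\Vert_F^2]$ satisfies
\begin{align*}
b_{t+1}&\le\E[\tr\,\Sigma^2]-\E[\tr(Z\Sigma^2)]\\
&=b_t+2a_t-(N-1)-\E[\tr(Z\Sigma^2)].
\end{align*}
The Cauchy--Schwarz inequality, applied to $a_t=\E[\tr(Z^{-1/2}Z^{1/2}\Sigma)]$, gives $a_t^2\le z\,\E[\tr(Z\Sigma^2)]$. We sum over $t<T$ and use $b_0=N-1$ and $b_T\ge0$ to get
$$
\frac1T\Big(\sum_{t<T}a_t\Big)^2\le\sum_{t<T}a_t^2\le2z\sum_{t<T}a_t.
$$
Thus $T^{-1}\sum_{t<T}a_t\le2z$.
\end{proof}

\begin{theorem}[Cost of dependence]\label{thm:rho}
Let Assumptions~\ref{as:P} and~\ref{as:n} hold, and let all singular values of all $P(t)$ be at least $\rho\in[0,1)$. Then
\begin{equation}\label{eq:rho}
\Jn\le\frac{2}{1+\rho^2}\,\JU.
\end{equation}
\end{theorem}

\begin{proof}
The spectrum of $B=P^TP$ lies in $[\rho^2,1]$, so $I-B^2\succeq(1+\rho^2)(I-B)$. Hence $Z(t)\succeq(1+\rho^2)(I-M)$, and Lemma~\ref{lem:four} applies with $z=(1+\rho^2)^{-1}\sum_j1/\gamma_j$.
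\end{proof}

\begin{remark}[Longer time windows]
Symmetry is not required, so the theorems also apply to the products of the updates over consecutive windows of $\ell$ steps. If $(P(t))$ is stationary and these products satisfy Assumption~\ref{as:P}, then $\Jn\le\ell\JD$, because the terms of \eqref{eq:series} are nonincreasing.
\end{remark}

\subsection{Tightness of the bounds}

The proof of Theorem~\ref{thm:avg} suggests how to make the error large. Modes should be damped one at a time, and those that have accumulated the most noise should be kept where damping is rarest. We first describe this mechanism in a reduced model, a variant of the self-organizing list of Tsetlin \cite{tsetlin}.

Fix $\rho\in[0,1)$, an integer $g\ge2$, and rates $0<r_1\le\dots\le r_g$ with sum $r$. Let $\tau(i)=\min\{g,\lfloor i/\rho^2\rfloor\}$, with $\tau(i)=g$ if $\rho=0$. For $1\le i\le g$, define a contraction $A_i$ of $\mathbb{R}^g$ by
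$$
A_ie_j=\begin{cases}
\rho\,e_{\tau(i)},&j=i,\\
e_{j-1},&i<j\le\tau(i),\\
e_j,&\text{otherwise.}
\end{cases}
$$
Thus the entry in position $i$ is damped and sent to position $\tau(i)$, and the entries in between move down by one. Let $i_1,i_2,\ldots$ be i.i.d., equal to $i$ with probability $r_i/r$, and set
$$
B_a=A_{i_a}\cdots A_{i_1},\quad B_0=I,\quad\Lambda=\frac1r\sum_{a=0}^\infty\E\left[\Vert B_a\Vert_F^2\right].
$$

\begin{lemma}[Reduced model]\label{lem:reduced}
If $\rho=0$, then
\begin{equation}\label{eq:red1}
\Lambda\ge\sum_{j=1}^g\frac{j}{r_1+\dots+r_j}.
\end{equation}
If $\rho\in[0,1)$ and $r_j=j$, then
\begin{equation}\label{eq:red2}
\liminf_{g\to\infty}\frac{\Lambda}{\ln g}\ge\frac{2}{1-\rho^4}.
\end{equation}
\end{lemma}

\begin{proof}
Define the nonnegative matrix $W$ by $W_{jl}=\E[(A_{i_1})_{lj}^2]$. Each $A_i$ maps basis vectors to multiples of basis vectors, so $\E[\Vert B_ae_j\Vert^2]=(W^a\one)_j$. We may assume $\Lambda<\infty$, and then $W^a\to0$. If a vector $w$ satisfies $r(w-Ww)\le\one$ entrywise, iteration gives $w\le r^{-1}\sum_aW^a\one$, and hence $\Lambda\ge\sum_jw_j$. Written out, the condition on $w$ is
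\begin{equation}\label{eq:sub}
r_j(w_j-\rho^2w_{\tau(j)})-D_j(w_{j-1}-w_j)\le1,
\end{equation}
where $D_j=\sum_{i:\,i<j\le\tau(i)}r_i$. In particular $D_1=0$.

For $\rho=0$, we have $D_j=r_1+\dots+r_{j-1}$. The choice $w_j=j/(r_1+\dots+r_j)$ gives equality in \eqref{eq:sub}, which proves \eqref{eq:red1}.

For $r_j=j$, take $w_j=c/(j+b)$ with $b,c>0$. Then $w_{\tau(j)}\ge\rho^2w_j$, $w_{j-1}-w_j\ge c/(j+b)^2$, and
$$
D_j=\sum_{\rho^2j\le i<j}i\ \ge\ \frac{1-\rho^4}{2}j^2-j.
$$
With $y=j/(j+b)$, the left side of \eqref{eq:sub} is at most
$$
c(1-\rho^4)\Big(y-\frac{y^2}{2}\Big)+\frac{cj}{(j+b)^2}\le c\Big(\frac{1-\rho^4}{2}+\frac{1}{4b}\Big).
$$
We choose $c$ so that the right side equals one. Since $\sum_jw_j\sim c\ln g$, letting $g\to\infty$ and then $b\to\infty$ proves \eqref{eq:red2}.
\end{proof}

The reduced model permutes values. The next lemma shows that averaging alone can imitate a permutation of large groups. This is the principle of the countercurrent heat exchanger, see \cite{mishchenko}; we include a proof.

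\begin{lemma}[Exchange by averaging]\label{lem:exchange}
Let $C$ and $C'$ be disjoint sets of $m$ nodes. There is a product $F$ of $m^2$ pairwise averaging matrices on $C\cup C'$ such that
$$
\Vert F\one_C-\one_{C'}\Vert^2=\Vert F\one_{C'}-\one_C\Vert^2\le2\sqrt{\pi m}.
$$
\end{lemma}

\begin{proof}
We average the $a$-th node of $C$ with the $b$-th node of $C'$, taking the pairs $(a,b)$ in lexicographic order. Then $F_{vu}$ is the probability that a particle goes from $u$ to $v$ if, at each averaging of its node, it picks one of the two nodes by a fair coin. After $(a,b)$, its next averaging is $(a,b+1)$ or $(a+1,b)$. It ends in $C$ if the second index exceeds $m$ before the first does.

Starting from the $a$-th node of $C$, this requires at least $m$ heads in $2m-a$ tosses. By Hoeffding's inequality, the probability is at most $e^{-a^2/(4m)}$. The entries of $F\one_C$ on $C$ therefore sum to at most $\sqrt{\pi m}$. All entries of $F\one_C$ lie in $[0,1]$ and their sum is $m$, so
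$$
\Vert F\one_C-\one_{C'}\Vert^2\le\Vert F\one_C-\one_{C'}\Vert_1\le2\sqrt{\pi m}.
$$
The equality in the statement holds because $F$ fixes $\one_C+\one_{C'}$.
\end{proof}

For a set $S$ of nodes, let $L_S$ be the Laplacian of the complete graph on $S$, padded with zeros, and let
\begin{equation}\label{eq:K}
K_S=I-\epsilon L_S,\qquad\epsilon=(1-\rho)/N.
\end{equation}
The matrix $K_S$ is symmetric and stochastic with positive diagonal, and its eigenvalues belong to $\{1,1-\epsilon|S|\}$. We consider three classes of stationary sequences satisfying Assumption~\ref{as:P}:
\begin{itemize}
\item[(a)] i.i.d.\ matrices with positive diagonal, not necessarily symmetric, with $M=\E[P^T(t)P(t)]$;
\item[(b)] symmetric matrices with positive diagonal that form a 1-dependent sequence, have i.i.d.\ squares, and satisfy \eqref{eq:M} with equality;
\item[(c)] matrices $K_{S(t)}$, where $(S(t))$ is obtained from an i.i.d.\ sequence $(S_0(t))$ by replacing some empty sets with pairs of nodes, and $M=\E[K_{S_0(t)}^2]$.
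\end{itemize}

\begin{theorem}[Tightness]\label{thm:tight}
Let Assumption~\ref{as:n} hold and let $\eta>0$. The following statements hold for each of the classes (a), (b), (c), with a suitable number $N$ of agents.
\begin{itemize}
\item[1)] For every $\rho\in[0,1)$, the class contains a sequence whose singular values are at least $\rho$ and for which
$$
\Jn\ge\Big(\frac{2}{1+\rho^2}-\eta\Big)\JU.
$$
\item[2)] For $\rho=0$, every $g\ge2$, and all $0<r_1\le\dots\le r_g$, the class contains a sequence for which $\Jn\ge(1-\eta)\JD$, the gaps satisfy $|\gamma_j/\gamma_1-r_j/r_1|\le\eta$ for $j\le g$, and the terms with $j>g$ contribute at most $\eta\JD$ to \eqref{eq:JD}.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\rho$, $g$, the rates $r_j$, and a tolerance $\zeta>0$. We realize the reduced model in five steps.

\emph{Step 1: an i.i.d.\ sequence.} We split the nodes into a reservoir $C_0$ of size $m_0$ and groups $C_1,\ldots,C_g$ of size $m$, so that $N=m_0+gm$. For small $\delta>0$, let the sets $S_0(t)$, $t\in\mathbb{Z}$, be i.i.d.\ with
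$$
S_0(t)=\begin{cases}
C_0\cup C_i&\text{with probability }\delta r_i,\ 1\le i\le g,\\
C_l&\text{with probability }\sqrt\delta,\ 0\le l\le g,\\
\emptyset&\text{otherwise.}
\end{cases}
$$
In the first case, we say that group $i$ \emph{visits} the reservoir. Put $P_0(t)=K_{S_0(t)}$ and $M=\E[P_0^2(t)]$. Let $\F_t$ be generated by the sets $S_0(s)$ with $s<t$.

\emph{Step 2: responses to a visit.} To each $i$ we attach a permutation matrix $E_{i,0}$ and doubly stochastic matrices $E_{i,1},\ldots,E_{i,\ell}$, and we define $P(t)$ as follows.
\begin{itemize}
\item If group $i$ visits at time $t$, then $P(t)=E_{i,0}P_0(t)$.
\item If group $i$ visits at time $t-a$, with $1\le a\le\ell$, and $S_0(t-a+1),\ldots,S_0(t)$ are empty, then $P(t)=E_{i,a}$.
\item Otherwise, $P(t)=P_0(t)$.
\end{itemize}
This sequence is stationary and $\ell$-dependent. Moreover, $P^T(t)P(t)\preceq P_0^2(t)$, with equality if all the $E_{i,a}$ are permutations. Hence \eqref{eq:M} holds.

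Let $\Theta_i$ be the permutation matrix that sends $C_i$ to $C_{\tau(i)}$ and $C_j$ to $C_{j-1}$ for $i<j\le\tau(i)$. Here and below, permutations of groups preserve the order inside each group.

For (a), we take $\ell=0$ and $E_{i,0}=\Theta_i$.

For (b), we take $\ell=1$. The matrix $E_{i,0}$ reverses the order of the groups $i+1,\ldots,\tau(i)$, and $E_{i,1}$ reverses that of $i,\ldots,\tau(i)$. Then $E_{i,1}E_{i,0}=\Theta_i$. Both are symmetric involutions, and $E_{i,0}$ commutes with $K_{C_0\cup C_i}$. Thus $P(t)$ is symmetric and $P^2(t)=P_0^2(t)$.

For (c), we take $E_{i,0}=I$ and write $\Theta_i$ as a product of at most $g$ transpositions of groups. We replace each transposition by the product in Lemma~\ref{lem:exchange}. We then replace each averaging of a pair $\{u,v\}$ by $h$ copies of $K_{\{u,v\}}$, whose product converges to that averaging as $h\to\infty$. The resulting factors, padded with identities to a common length, are $E_{i,1},\ldots,E_{i,\ell}$.

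Let $G_i=E_{i,\ell}\cdots E_{i,0}K_{C_0\cup C_i}$, and let $U$ have the orthonormal columns $u_j=\one_{C_j}/\sqrt m$, $1\le j\le g$. We have $K_{C_l}U=U$ and $\Vert HU\Vert_F^2=gm/N$. The matrix $K_{C_0\cup C_i}$ fixes $u_j$ for $j\ne i$, and
$$
K_{C_0\cup C_i}u_i=(1-\epsilon(m_0+m))u_i+\epsilon\sqrt m\,\one_{C_0\cup C_i}.
$$
The distance of this vector from $\rho u_i$ tends to zero as $m_0\to\infty$. In case (c), each use of Lemma~\ref{lem:exchange} causes an error $O(m^{-1/4})$ on the columns of $U$. Choosing $m$, then $m_0$, and then $h$ large enough, we obtain in all three cases
\begin{equation}\label{eq:approx}
\Vert G_iU-UA_i\Vert_F\le\zeta,\qquad\Vert HU\Vert_F\le\zeta.
\end{equation}

\emph{Step 3: the gaps.} Since $L_S^2=|S|L_S$, we have $I-M=\sqrt\delta X+\delta Y$, where
$$
X=\sum_{l=0}^g(I-K_{C_l}^2),\quad Y=\epsilon\beta\sum_{i=1}^gr_iL_{C_0\cup C_i},
$$
and $\beta=2-\epsilon(m_0+m)$. The kernel of $X$ in $\one^\perp$ consists of the vectors $x=\Omega Uy$ with $y\in\mathbb{R}^g$. For these vectors,
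$$
x^TYx=\epsilon\beta m_0\sum_ir_iy_i^2,\qquad\frac{m_0}{N}\Vert y\Vert^2\le\Vert x\Vert^2\le\Vert y\Vert^2.
$$
As $m_0\to\infty$, we have $\beta\to1+\rho$ and $\epsilon m_0\to1-\rho$. By the min-max principle, we can take $m_0$ in Step~2 so large that the eigenvalues $\nu_1\le\dots\le\nu_g$ of the compression of $Y$ to this kernel satisfy
\begin{equation}\label{eq:nu}
|\nu_j-(1-\rho^2)r_j|\le\zeta.
\end{equation}
First-order perturbation of the eigenvalues of $X+\sqrt\delta Y$ then gives
\begin{equation}\label{eq:gaps}
\lim_{\delta\to0}\frac{\gamma_j}{\delta}=\begin{cases}\nu_j,&j\le g,\\ \infty,&j>g.\end{cases}
\end{equation}
Since $\nu_1>0$, Assumption~\ref{as:P} holds for small $\delta$.

\emph{Step 4: the noise index.} Let $t_1<t_2<\dots$ be the nonnegative visit times and let $t_0=0$. The visiting groups $i_1,i_2,\ldots$ are distributed as in the reduced model and are independent of these times. As $\delta\to0$, the variables $\delta(t_{a+1}-t_a)$ converge in law to independent exponentials with mean $1/r$.

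Fix $a_0$. With probability tending to one, there is no visit in $[-\ell,0)$ and each of the first $a_0$ visits is followed by $\ell$ empty sets. On this event, for $a\le a_0$ and $t_a+\ell<t\le t_{a+1}$, the matrix $Q(t)$ is the product $G_{i_a}\cdots G_{i_1}$ with some factors $K_{C_l}$ inserted. All factors are contractions, so \eqref{eq:approx} implies $\Vert Q(t)U-UB_a\Vert_F\le a\zeta$. Therefore
$$
\Vert Q(t)-H\Vert_F\ge\Vert(Q(t)-H)U\Vert_F\ge\Vert B_a\Vert_F-(a+1)\zeta.
$$
We insert this estimate in \eqref{eq:series}, apply Fatou's lemma, and let $a_0\to\infty$. This yields
\begin{equation}\label{eq:liminf}
\liminf_{\delta\to0}\frac{\delta N}{\sigma^2}\Jn\ge\frac1r\sum_{a\ge0}\E\left[(\Vert B_a\Vert_F-(a+1)\zeta)_+^2\right].
\end{equation}
The right side increases to $\Lambda$ as $\zeta\to0$.

\emph{Step 5: conclusion.} By \eqref{eq:nu} and \eqref{eq:gaps}, when $\delta\to0$ and then $\zeta\to0$,
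\begin{align*}
\frac{\delta N}{\sigma^2}\JU&\to\frac{1}{1-\rho^2}\sum_{j\le g}\frac1{r_j},\\
\frac{\delta N}{\sigma^2}\JD&\to\frac{1}{1-\rho^2}\sum_{j\le g}\frac{j}{r_1+\dots+r_j},
\end{align*}
and the terms with $j>g$ vanish in the first limit. Statement 1) follows from \eqref{eq:liminf} and \eqref{eq:red2}, with $r_j=j$ and $g$ large. Statement 2) follows from \eqref{eq:liminf} and \eqref{eq:red1}.

All singular values in the construction are at least $1-\epsilon(m_0+m)>\rho$. It remains to make the diagonals positive in (a) and (b). We replace $P(t)$ by $(1-\theta)P(t)+\theta H$ with small $\theta>0$. On $\one^\perp$, this multiplies $P(t)$ by $1-\theta$, so we multiply $M$ there by $(1-\theta)^2$. The other defining properties of the classes are preserved. As $\theta\to0$, the gaps and singular values converge to their previous values, and so does \eqref{eq:series}, by monotone convergence.
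\end{proof}

\begin{remark}[More averaging can increase the error]
In case (c), the sequence $P_0(t)$ satisfies the hypotheses of Lemma~\ref{lem:vfp}, so its index is at most $\JU$. The sequence $P(t)$ performs the same updates at the same times, together with additional ones. Yet, for $\rho=0$, its index is at least $2-\eta$ times as large. Examples in which extra updates delay the mixing of a Markov chain were given in \cite{holroyd}.
\end{remark}

\subsection{Updates that depend on the state}

No constant factor suffices if the updates can react to the noise.

\begin{prop}[Cost of state dependence]\label{prop:state}
Let Assumption~\ref{as:P} hold for a filtration such that $x(t)$ is $\F_t$-measurable. Instead of Assumption~\ref{as:n}, let $n(t)$ be a centered Gaussian vector with covariance $\sigma^2I$, independent of $\F_t$ and $P(t)$ jointly. Then $\Jn\le(N-1)\JU$. For every $N\ge2$, there are symmetric updates on the path, with equality in \eqref{eq:M}, such that
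$$
\Jn\ge3\pi^{-5}N\,\JU.
$$
\end{prop}

\begin{proof}
We have $\E[\Vert\Omega x(t+1)\Vert^2]\le(1-\gamma_1)\E[\Vert\Omega x(t)\Vert^2]+(N-1)\sigma^2$. Hence $\Jn\le(N-1)\sigma^2/(N\gamma_1)\le(N-1)\JU$.

For the example, let $L$ be the Laplacian of the path. At each step, a fair coin selects all the edges $\{i,i+1\}$ with $i$ odd or all those with $i$ even. A second fair coin decides whether the selected pairs are averaged or sorted, where sorting swaps $x_i$ and $x_{i+1}$ if $x_i>x_{i+1}$. A sorting step is a symmetric involution, so \eqref{eq:M} holds with equality for $M=I-L/8$. The inverses of the nonzero eigenvalues of $L$ sum to $(N^2-1)/6$, and thus $\JU\le4\sigma^2N/3$.

Sorting a pair amounts to averaging it and adding $\frac12|\Delta_i|(e_{i+1}-e_i)$, where $\Delta_i=x_{i+1}-x_i$. Therefore
$$
\E[x(t+1)]=\Big(I-\frac L4\Big)\E[x(t)]+\frac18\sum_i\E|\Delta_i(t)|\,(e_{i+1}-e_i).
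$$
For $t\ge1$, the variable $\Delta_i(t)$ contains an independent centered Gaussian term of variance $2\sigma^2$, so $\E|\Delta_i(t)|\ge2\sigma/\sqrt\pi$. Let $f_i=-\cos(\pi(i-\frac12)/N)$. This vector is increasing, orthogonal to $\one$, and satisfies $Lf=\lambda f$ with $0<\lambda\le\pi^2/N^2$. Also $\Vert f\Vert^2=N/2$ and $f_N-f_1\ge\sqrt2$. Setting $\phi_t=f^T\E[x(t)]$, we get
$$
\phi_{t+1}\ge\Big(1-\frac\lambda4\Big)\phi_t+\frac{\sigma}{4}\sqrt{2/\pi}.
$$
It follows that $\liminf_t\phi_t\ge\sigma\sqrt{2/\pi}/\lambda$. Since $\E[\Vert\Omega x(t)\Vert^2]\ge2\phi_t^2/N$, we conclude that $\Jn\ge4\sigma^2N^2/\pi^5$.
\end{proof}

\section{Discretized Laplacians with dependent activations}

Let $\bar G$ be a connected graph with Laplacian $\bar L$ and maximum degree $d_{\max}$. At time $t$, a random set $S(t)$ of agents is active, and $L(t)$ is the Laplacian of the subgraph that it induces. The update is
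\begin{equation}\label{eq:ridl}
P(t)=I-\epsilon L(t),\qquad0<\epsilon<1/d_{\max}.
\end{equation}
In the RIDL model of \cite{vfp}, agents are active with probability $p$, independently across agents and times. We only assume that each edge $e$ of $\bar G$ has a deterministic weight $q_e\ge0$ such that
\begin{equation}\label{eq:q}
\Pr\left(e\subseteq S(t)\mid\F_t\right)\ge q_e\quad\text{for all }t,
\end{equation}
and that the edges of positive weight connect all nodes.

\begin{remark}[Open Multi-Agent Systems]
Suppose that, given the history, agents decide independently whether to be active, each with probability at least $p$. Then \eqref{eq:q} holds with $q_e=p^2$. The probabilities may depend on how long an agent has been present, or on which of its neighbors were present.
\end{remark}

Let $L_q$ be the Laplacian with weights $q_e$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be its eigenvalues. Define
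$$
\Rave(q)=\frac1N\sum_{i=2}^N\frac1{\lambda_i},\qquad\kappa=\frac{\sum_{j=1}^{N-1}j/(\lambda_2+\dots+\lambda_{j+1})}{\sum_{i=2}^N1/\lambda_i}.
$$
The first quantity is the average effective resistance of the weighted graph. The second lies in $[1,2)$, as in \eqref{eq:knopp}.

\begin{prop}[Bound by average effective resistance]\label{prop:res}
Let \eqref{eq:ridl}, \eqref{eq:q} and Assumption~\ref{as:n} hold, and let $\rho=1-\epsilon\lambda_{\max}(\bar L)\in(-1,1)$. Then
\begin{equation}\label{eq:res}
\Jn\le\min\Big\{\kappa,\frac{2}{1+\rho^2}\Big\}\frac{\sigma^2}{1+\rho}\frac{\Rave(q)}{\epsilon}.
\end{equation}
For each $\rho\in[0,1)$, no constant smaller than $2/(1+\rho^2)$ can replace the minimum for all graphs and weights.
\end{prop}

\begin{proof}
Since $0\preceq L(t)\preceq\bar L$, the spectrum of $P(t)$ lies in $[\rho,1]$. The functions $1+y$ and $(1+y)(1+y^2)$ are increasing, so
\begin{align*}
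I-P^2(t)&\succeq(1+\rho)\,\epsilon L(t),\\
I-P^4(t)&\succeq(1+\rho)(1+\rho^2)\,\epsilon L(t).
\end{align*}
By \eqref{eq:q}, $\E[L(t)\mid\F_t]\succeq L_q$. Theorem~\ref{thm:avg} with $M=I-(1+\rho)\epsilon L_q$ gives the first bound in \eqref{eq:res}, and Lemma~\ref{lem:four} gives the second.

For optimality, take the sequence of class (c) in statement 1) of Theorem~\ref{thm:tight}, with $M$ and $\JU$ as in its proof. The graph is complete, so \eqref{eq:K} agrees with the present definition of $\rho$. Condition \eqref{eq:q} holds with $q_e=\Pr(e\subseteq S_0(t))$, and
$$
\epsilon L_q=\sqrt\delta\,\epsilon\sum_{l=0}^gL_{C_l}+\delta Y/\beta.
$$
The sum over $l$ has the same kernel as $X$. The argument of Step~3 thus shows that $\sigma^2\Rave(q)/(\epsilon\JU)\to\beta$ as $\delta\to0$. Since $\beta\to1+\rho$ as $m_0\to\infty$, the claim follows.
\end{proof}

If the sets $S(t)$ are i.i.d., Lemma~\ref{lem:vfp} gives \eqref{eq:res} with 1 in place of the minimum. That factor is therefore due to dependence in time.

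To compare with \cite{vfp}, take $q_e=p^2$ and $k=\epsilon d_{\max}$, and let $\Rave$ be the average effective resistance of $\bar G$. Since $\rho\ge1-2k$, we obtain
$$
\Jn\le\frac{\sigma^2}{2p^2(1-k)(1-2k+2k^2)}\frac{\Rave}{\epsilon}.
$$
This is the upper bound of \cite[Proposition~2]{vfp} with one factor $1/p$ replaced by $1/(1-2k+2k^2)\le2$, and it holds for all activations that satisfy \eqref{eq:q} and are independent of the noise.

\section{Examples: dense graphs, stars and grids}

We now evaluate $\kappa$ for equal weights $q_e$, in which case it only depends on $\bar G$. These values bound the cost of dependence in \eqref{eq:res}. We do not claim that they are attained on the given graphs.

\paragraph{Complete graphs}
All nonzero eigenvalues coincide, so $\kappa=1$. More generally, $\kappa\le\lambda_N/\lambda_2$, and the cost vanishes for graphs whose nonzero spectrum concentrates around one value.

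\paragraph{Star graphs}
The nonzero eigenvalues of $\bar L$ are $1$, with multiplicity $N-2$, and $N$. Hence
$$
\kappa=\frac{N-3/2}{N-2+1/N}\to1.
$$

\paragraph{Paths}
The eigenvalues $4\sin^2(\pi j/(2N))$ are at least $4j^2/N^2$ and are asymptotic to $\pi^2j^2/N^2$ for fixed $j$. By dominated convergence,
$$
\kappa\to\frac{6}{\pi^2}\sum_{j\ge1}\frac{6}{(j+1)(2j+1)}=\frac{36(2\ln2-1)}{\pi^2}\approx1.41.
$$

\paragraph{Square grids}
The $j$-th nonzero eigenvalue of the two-dimensional grid is $\Theta(j/N)$ uniformly in $j$. It is asymptotic to $4\pi j/N$ when $j\to\infty$ and $j/N\to0$. The numerator and the denominator of $\kappa$ are thus asymptotic to $N\ln N/(2\pi)$ and $N\ln N/(4\pi)$, and $\kappa\to2$. This linear growth of the eigenvalues is the same as that of the rates $r_j=j$ in Theorem~\ref{thm:tight}. For large grids and small steps, the factor $2/(1+\rho^2)$ gives the better bound.

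\section{Conclusions}

Under a bound on the conditional second moment, we determined the worst ratio between the noise index and the spectral upper bound of \cite{vfp}. This ratio is at most 1 for symmetric i.i.d.\ updates. For doubly stochastic updates that are independent of the noise and have singular values at least $\rho$, its supremum over all network sizes is exactly $2/(1+\rho^2)$. For updates that may depend on the state, the worst ratio is of order $N$.

The examples of Theorem~\ref{thm:tight} use large networks and widely separated activation rates, and those of class (c) activate agents in groups. It remains open to find the best constant on a prescribed graph, such as the square grid, when agents are conditionally independent and active with probability at least $p$. Another open question is how much the constant decreases when the conditional mean of $P(t)$ is also fixed.

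\end{document}
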